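\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Denseness of joint phase-type distributions]{A short proof of denseness for joint discrete and continuous phase-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of the theorem of Bladt and Gardner that joint discrete and continuous phase-type distributions are weakly dense among all distributions on $\mathbb{R}_+\times\mathbb{N}$. We start a countdown process at a rounded copy of the target vector and compute one conditional second moment. No earlier denseness result is used, and only one limit is taken. The same computation shows that, for bounded targets, the worst-case mean squared error with $p$ phases matches the univariate lower bound to leading order.
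\end{abstract}

\maketitle

\section{Introduction}

Observations made up of a positive amount and a count, such as the average size and the number of a policyholder's claims, are common in applications. \cite{BG} model such a pair by the absorption time of a finite Markov jump process and the number of its visits to a chosen set of states. They call the resulting class MMPH$^*$. Their main structural result (Theorem 2 there) says that this class is weakly dense among the distributions on $\mathbb{R}_+\times\mathbb{N}$.

Univariate denseness goes back to \cite{Sch}. The textbook proof approximates the target by finitely supported laws and each atom by Erlang laws, and then combines the two approximations (cf.\ \citealp[Section III.4]{Asm}). \cite{JT} work instead with the distribution functions of infinite Erlang mixtures. Multivariate versions are given by \cite{LL} and \cite{Bla}, and convergence of densities is treated by \cite{Ngu}. The proof of \cite{BG} applies the result of Johnson and Taaffe to each conditional law given the count. It then bounds the errors caused by lengthening the short Erlang blocks and by truncating the mixtures, and reassembles the pieces with renormalized weights. Three parameters are sent to infinity.

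In this paper we approximate the random vector itself. One explicit process reproduces the truncated count exactly, and the mean and variance of a sum of exponentials do the rest. Rounding and Erlang concentration are classical ingredients, and the idea of counting the first stages of an Erlang path is taken from \cite{BG}. The earlier argument closest in spirit is Proposition 2.4 of \cite{PRXY}, which treats one variable, without a count, by multiplying a discrete approximation by an Erlang variable and applying Slutsky's theorem. Our contribution is a joint construction in which the count needs no separate analysis.

Section \ref{sec:pre} fixes the definitions, and Section \ref{sec:dense} contains the whole proof. Section \ref{sec:disc} compares it with other arguments and draws two consequences from the construction. Section \ref{sec:con} gives a summary.

\section{Preliminaries on phase-type distributions}\label{sec:pre}

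We write $\mathbb{R}_+=[0,\infty)$ and $\mathbb{N}=\{1,2,\ldots\}$, and refer to \cite{BN} for background. Consider a time-homogeneous Markov jump process on a finite state space, with one absorbing state and all other states transient. Let $Z_0,Z_1,\ldots$ be the successive states it visits. Given this sequence, the sojourn times are independent and exponential, with rates determined by the states. The law of the absorption time $\tau$ is called a phase-type distribution.

Now let $E^+$ be a set of transient states, and suppose that the process starts in $E^+$ with probability one. The law of
\[
\Big(\tau,\ \sum_{j\ge0}\mathbf{1}_{\{Z_j\in E^+\}}\Big)
\]
is called an MMPH$^*$ distribution. As in \cite{BG}, the initial visit is counted, so the second coordinate lies in $\mathbb{N}$.

The only distributional fact needed below is that a sum of $l$ independent exponential variables of rate $\lambda$ has mean $l/\lambda$ and variance $l/\lambda^2$.

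\section{Denseness of the joint class}\label{sec:dense}

For $m\in\mathbb{N}$, define the \emph{countdown process} on $\{0,\ldots,m\}\times\{0,\ldots,m^2\}$ as follows. The state $(0,0)$ is absorbing. Every other state is left at rate $m$, by lowering its first nonzero coordinate by one. Let $E^+$ consist of the states whose first coordinate is nonzero. From $(n,k)$ the process follows the path
\[
\underbrace{(n,k)\to\cdots\to(1,k)}_{n\text{ states in }E^+}\to
\underbrace{(0,k)\to\cdots\to(0,1)}_{k\text{ states outside }E^+}\to(0,0).
\]

\begin{theorem}[\citealp{BG}]\label{thm:dense}
Every probability distribution $F$ on $\mathbb{R}_+\times\mathbb{N}$ is the weak limit of a sequence of MMPH$^*$ distributions.
\end{theorem}

\begin{proof}
Let $(Y,N)$ have law $F$, and put
\[
N_m=\min\{N,m\},\qquad K_m=\min\{\lfloor mY\rfloor,m^2\}.
\]
At every sample point, $N_m=N$ for large $m$ and $(N_m+K_m)/m\to Y$.

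Start the countdown process at $(N_m,K_m)\in E^+$, with sojourn times independent of $(Y,N)$, and let $Y_m$ be its absorption time. The process visits $E^+$ exactly $N_m$ times, so $(Y_m,N_m)$ has an MMPH$^*$ distribution. Given $(Y,N)$, the time $Y_m$ is a sum of $N_m+K_m$ independent exponentials of rate $m$. Hence
\begin{equation}\label{eq:mse}
\mathbb{E}\big((Y_m-Y)^2\mid Y,N\big)
=\frac{N_m+K_m}{m^2}+\Big(\frac{N_m+K_m}{m}-Y\Big)^2\longrightarrow0 .
\end{equation}
By Markov's inequality, $\mathbb{P}(|Y_m-Y|>\varepsilon\mid Y,N)\to0$ for each $\varepsilon>0$, and bounded convergence removes the conditioning. Thus $(Y_m,N_m)\to(Y,N)$ in probability, and therefore in distribution.
\end{proof}

\begin{remark}\rm
Since \eqref{eq:mse} is conditional, $F$ need not have any moments. Atoms of $Y$ are allowed, including one at zero. All transient states have the same rate, as in the original construction. Moreover, the intensity matrix and $E^+$ depend only on $m$, so that $F$ enters only through the initial distribution.
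\end{remark}

\section{Discussion}\label{sec:disc}

Nothing in this section is needed for Theorem \ref{thm:dense}.

\subsection{Comparison with other arguments}
Three choices remove the estimates of the original proof. First, the counted stages are added to the others. This changes the conditional mean by $N_m/m\to0$, and no block is ever too short to carry its count. Second, we truncate variables instead of mixtures, so there are no infinite series and no weights to renormalize. Third, the target and the approximation live on the same probability space. Equation \eqref{eq:mse} then replaces the Johnson--Taaffe theorem and covers rounding, truncation and smoothing in a single limit.

One could also adapt the textbook proof. That route needs the same variance calculation for each point mass. In addition, it needs closure of the class under mixtures, denseness of the finitely supported laws, and a diagonal argument to extract a sequence. Another route is to put $n$ fast counted states in front of a phase-type approximation of the law of $Y$ given $N=n$. This requires the univariate theorem, followed by mixing and further limits. The proof above needs none of these extra steps, and it contains the univariate theorem as the case $N\equiv1$.

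\subsection{The pure premium}
In the insurance application of \cite{BG}, the quantity of interest is $\mathbb{E}(YN)$, which weak convergence alone does not control. For our approximations,
\[
\mathbb{E}(Y_mN_m)=\mathbb{E}\Big(N_m\,\frac{N_m+K_m}{m}\Big).
\]
The integrand tends to $YN$ and is at most $N+YN$. By dominated convergence, $\mathbb{E}(Y_mN_m)\to\mathbb{E}(YN)$ whenever $\mathbb{E}(N)$ and $\mathbb{E}(YN)$ are finite.

\subsection{Number of phases}
The countdown process stores its second coordinate while it counts down the first. Drawing that coordinate only when the count is finished saves most of the states. For this we use the standard hazard-rate representation of a finitely supported count. To see that the resulting error is optimal to leading order, we use the following inequality of \cite{AS}: if a Markov jump process as in Section \ref{sec:pre} has at most $p$ transient states and starts in a fixed one of them, then $\operatorname{Var}(\tau)\ge(\mathbb{E}\tau)^2/p$.

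\begin{proposition}\label{prop:size}
Let $c>0$ and let $a<p$ be positive integers.
\begin{enumerate}
\item If $(Y,N)$ takes values in $[0,c]\times\{1,\ldots,a\}$, then on an extension of the probability space there is a variable $Y'$ such that $(Y',N)$ is MMPH$^*$ distributed with at most $p$ transient states, $|E^+|\le a$, and
\[
\mathbb{E}\big((Y'-Y)^2\big)\le c^2\,\frac{p+a^2}{(p-a)^2}.
\]
\item Every phase-type variable $Y'$ with at most $p$ transient states satisfies
\[
\mathbb{E}\big((Y'-c)^2\big)\ge \frac{c^2}{p+1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, put $b=p-a$, $\lambda=b/c$ and $K=\lfloor\lambda Y\rfloor\in\{0,\ldots,b\}$. Let $E^+$ consist of one state $u_n$ for each $n\in\mathbb{N}$ with $\mathbb{P}(N\ge n)>0$. Add states $v_0,\ldots,v_b$, of which $v_0$ is absorbing. The process starts in $u_1$ and leaves every transient state at rate $\lambda$. From $v_k$, $k\ge1$, it moves to $v_{k-1}$. From $u_n$ it moves to $u_{n+1}$ or to $v_k$ with the respective probabilities
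\[
\frac{\mathbb{P}(N\ge n+1)}{\mathbb{P}(N\ge n)}
\qquad\text{and}\qquad
\frac{\mathbb{P}(N=n,K=k)}{\mathbb{P}(N\ge n)} .
\]
By telescoping, the path $u_1,\ldots,u_n,v_k,\ldots,v_0$ has probability $\mathbb{P}(N=n,K=k)$. We may therefore realize the process by letting $(N,K)$ select the path and drawing the sojourn times independently of $(Y,N)$. Its count is then $N$. Let $Y'$ be its absorption time. As in \eqref{eq:mse},
\[
\mathbb{E}\big((Y'-Y)^2\mid Y,N\big)=\frac{N+K+(N+K-\lambda Y)^2}{\lambda^2}\le\frac{p+a^2}{\lambda^2},
\]
because $N+K\le p$ and $0<N+K-\lambda Y\le a$. Taking expectations proves the first part.

For the second part, condition on the initial state and let $\mu$ be the conditional mean of $Y'$. By the Aldous--Shepp inequality, the conditional mean of $(Y'-c)^2$ is at least $\mu^2/p+(\mu-c)^2$. The minimum of this expression over $\mu$ is $c^2/(p+1)$. Averaging over the initial state completes the proof.
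\end{proof}

For fixed $a$ and $c$, the smallest mean squared error that can be guaranteed with $p$ phases, while reproducing the count exactly, is thus asymptotic to $c^2/p$. A constant target already forces this error. \cite{BG} observe in their fits that negative dependence uses up phases. Proposition \ref{prop:size} shows that, for bounded targets, dependence of any kind leaves the leading term of the worst-case error unchanged. It does not address the quality of fits with few phases.

\section{Conclusion}\label{sec:con}

We derived the denseness of the MMPH$^*$ class, for arbitrary target distributions, from one countdown process and the identity \eqref{eq:mse}. The same approximations recover the pure premium in the limit when it and the mean count are finite. A compressed version of the process attains the optimal worst-case mean squared error for bounded targets, to leading order.

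\begin{thebibliography}{99}

\bibitem[Aldous and Shepp(1987)]{AS}
Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3(3):467--473.

\bibitem[Asmussen(2003)]{Asm}
Asmussen, S. (2003). \emph{Applied Probability and Queues}. Springer, 2nd edition.

\bibitem[Bladt(2021)]{Bla}
Bladt, M. (2021). A tractable class of multivariate phase-type distributions for loss modeling. arXiv:2110.05179.

\bibitem[Bladt and Gardner(2022)]{BG}
Bladt, M. and Gardner, C.~B. (2022). Joint discrete and continuous matrix distribution modelling. arXiv:2207.01364.

\bibitem[Bladt and Nielsen(2017)]{BN}
Bladt, M. and Nielsen, B.~F. (2017). \emph{Matrix-Exponential Distributions in Applied Probability}. Springer.

\bibitem[Johnson and Taaffe(1988)]{JT}
Johnson, M.~A. and Taaffe, M.~R. (1988). The denseness of phase distributions. Research memorandum, School of Industrial Engineering, Purdue University.

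\bibitem[Lee and Lin(2012)]{LL}
Lee, S.~C.~K. and Lin, X.~S. (2012). Modeling dependent risks with multivariate Erlang mixtures. \emph{ASTIN Bulletin}, 42(1):153--180.

\bibitem[Nguyen(2026)]{Ngu}
Nguyen, H.~D. (2026). Approximation by mixtures of multivariate Erlang distributions. arXiv:2603.18506.

\bibitem[Peralta et~al.(2017)]{PRXY}
Peralta, O., Rojas-Nandayapa, L., Xie, W., and Yao, H. (2017). Approximation of ruin probabilities via Erlangized scale mixtures. arXiv:1705.09405.

\bibitem[Schassberger(1973)]{Sch}
Schassberger, R. (1973). \emph{Warteschlangen}. Springer.

\end{thebibliography}

\end{document}
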